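\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\isdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\pf}{\noindent\textsc{proof.} }
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Pearson IV and Meixner-Morris in bounded time]{Simulating the Pearson IV
and betaized Meixner-Morris distributions in bounded time for all parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an exact generator for the betaized Meixner-Morris distribution that is
uniformly fast for all positive shape parameters. It takes at most $8$
iterations on average. A companion algorithm handles the whole Pearson IV family
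in at most $2$. We then show that both families, and the Meixner-Morris family,
can be sampled exactly with a fixed number of elementary operations, without a
rejection loop and without evaluating the gamma function.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $Y_1,\ldots,Y_k$ are independent observations from the
Meixner-Morris (or \textsc{nef-ghs}) family of Morris (1982), where $Y_i$ has
mean $n_i\lambda$ and variance $n_i(1+\lambda^2)$. The sum $Y_\cdot$ is
sufficient for $\lambda$. The law of $Y_i$ given $Y_\cdot$ is the betaized
Meixner-Morris distribution, and the conjugate priors for $\lambda$ are the
Pearson IV distributions. Inference and model checking thus call for random
variates from
\begin{enumerate}
\item[(i)] the Pearson IV distribution, for the prior and the posterior;
\item[(ii)] the Meixner-Morris distribution, for the data and for prediction;
\item[(iii)] the betaized Meixner-Morris distribution, for the data given their sum.
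\end{enumerate}

A generator is uniformly fast if its expected time is bounded over the parameter
space. Devroye (1993) found such generators for (ii). Devroye and Hill (2025)
found them for (i), and for (iii) when all $n_i\ge1$. That restriction matters
when the $Y_i$ are the increments of a Meixner process over time steps $n_i$.
Then (iii) describes the bridge of the process (see Bryc, 2010), and a fine time
grid forces the $n_i$ to be small.

This note removes the restriction and lowers the iteration bounds for (i) and
(iii). For all three families, it also replaces bounded expected time by bounded
worst-case time.

\section{The three distributions}

The generalized hyperbolic secant (\textsc{ghs}) density with parameter $\rho>0$ is
$$
f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}
\left|\Gamma\left(\frac{\rho+ix}{2}\right)\right|^2,\qquad x\in\RR .
$$
Its characteristic function is $(\cosh t)^{-\rho}$ (Harkness and Harkness,
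1968). From $\Gamma(z+1)=z\Gamma(z)$,
\begin{equation}\label{rec}
(\rho^2+x^2)f_\rho(x)=\rho(\rho+1)f_{\rho+2}(x).
\end{equation}
For $|\theta|<\pi/2$, the Meixner-Morris density is
$$
m_{\rho,\theta}(x)=(\cos\theta)^\rho e^{\theta x}f_\rho(x),
$$
with mean $\rho\tan\theta$ and variance $\rho/\cos^2\theta$. For $a,b>0$ and
$s\in\RR$, the betaized Meixner-Morris density, its mean and its variance are
\begin{equation}\label{bmm}
f_{a,b,s}(x)=\frac{f_a(x)f_b(s-x)}{f_{a+b}(s)},\qquad
\mu=\frac{as}{a+b},\qquad
\sigma^2=\frac{ab\,((a+b)^2+s^2)}{(a+b)^2(a+b+1)}.
\end{equation}
For $a>1/2$ and $s\in\RR$, a Pearson IV random variable $P_{a,s}$ has density
\begin{equation}\label{p4}
\frac{\gamma\,e^{s\arctan x}}{(1+x^2)^a},\qquad \gamma=(2a-1)f_{2a}(s).
\end{equation}
These formulas can be found in Devroye and Hill (2025). Since \eqref{p4}
integrates to one, the arctangent substitution and \eqref{rec} give
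\begin{equation}\label{cosint}
\int_{-\pi/2}^{\pi/2}e^{sy}(\cos y)^\rho\,dy
=\frac{1}{(\rho+1)f_{\rho+2}(s)}=\frac{\rho}{(\rho^2+s^2)f_\rho(s)} .
\end{equation}

We use the customary model, with exact real arithmetic and a source of
independent uniform $(0,1)$ random variates. A function is \emph{elementary} if
it is computed from its arguments and the parameters by a fixed number of
arithmetic operations, comparisons, and calls to $\exp$, $\log$, $\sin$, $\cos$
and $\arctan$. That number may not depend on the parameters. An elementary
function of a fixed number of uniforms is an \emph{extended one-liner}
(Devroye, 1996).

\begin{theorem}\label{main}
The following generators are exact.
\begin{enumerate}
\item[(i)] For all $a>1/2$ and $s\in\RR$, Algorithm \ref{algP} generates
$P_{a,s}$ in at most $2$ iterations on average, without using $\gamma$.
\item[(ii)] For all $a,b>0$ and $s\in\RR$, Algorithm \ref{algB} samples from
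$f_{a,b,s}$ in at most $8$ iterations on average, and in $4$ if $\min(a,b)\ge1$.
\item[(iii)] Algorithm \ref{algF} yields extended one-liners for the Pearson IV,
Meixner-Morris and betaized Meixner-Morris families, valid for all parameter
values. They use at most $6$, $6$ and $10$ uniforms, respectively.
\end{enumerate}
\end{theorem}

For comparison, the Pearson IV algorithms of Devroye and Hill (2025, 2026) that
cover the range $a\ge1$ need at least $4$ iterations on average, and $a<1$ is
treated separately. The better of their two betaized generators (May 2025)
requires $a,b\ge1$. Its expected number of iterations exceeds $600$ at $a=b=1$
and decreases to $14.07\ldots$ as $a,b\to\infty$.

Two recent papers are closest to part (iii). Greaves (2026) obtained extended
one-liners for the gamma, Poisson and binomial laws. He combined the
acceptance-complement method of Kronmal and Peterson (1981) with bounded
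unbiased estimates of normalization constants, derived from contour integrals.
We borrow that idea. Devroye (2026) gave a loopless generator for log-concave
densities with known mode, and indicated extensions to densities with known
extrema and tail bounds. That generator evaluates the normalized density, which
here involves the complex gamma function. Our method needs neither exact density
values nor the extrema of $f_{a,b,s}$.

\section{Log-concavity}

Devroye and Hill (2025) work with log-concave approximations of $f_\rho$. In
fact, $f_\rho$ itself is log-concave when $\rho\ge1$. Throughout, monotone
functions count as unimodal.

\begin{lemma}\label{ghs}
\begin{enumerate}
\item[(i)] If $\rho\ge1$, then $f_\rho$ is log-concave.
\item[(ii)] If $\rho>1$ and $x\ge0$, then
$\arctan(x/\rho)\le-(\log f_\rho)'(x)\le\arctan(x/(\rho-1))$.
\item[(iii)] If $0<\rho<1$, then
$$
u_\rho(x)\isdef\frac{\Gamma(\rho+2)f_{\rho+2}(x)}{(4+x^2)^{\rho/2}f_2(x)}
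$$
is increasing on $[0,\infty)$ and is at most one.
\end{enumerate}
\end{lemma}

\pf
Put $F(\rho,x)=\log(\Gamma(\rho)f_\rho(x))$. The trigamma function satisfies
$\psi'(z)=\int_0^\infty te^{-zt}(1-e^{-t})^{-1}dt$. So, for $\rho\ge1$,
$$
\frac{\partial^2F}{\partial\rho^2}=-\frac{\partial^2F}{\partial x^2}
=\frac12\,\mathrm{Re}\,\psi'\left(\frac{\rho+ix}2\right)
=\int_0^\infty\frac{t}{\sinh t}\,e^{-(\rho-1)t}\cos(xt)\,dt
\isdef\pi k_\rho(x).
$$
Now $t/\sinh t$ is the characteristic function of a logistic random variable $L$
with density $(\pi/4)/\cosh^2(\pi x/2)$. Hence $k_\rho$ is the density of
$L+(\rho-1)C$, where $C$ is an independent standard Cauchy. This proves (i).

For (ii), fix $x\ge0$ and let $H(y)=\PROB\{|y+(\rho-1)C|\le x\}$, a decreasing
function of $|y|$. As $f_\rho$ is even,
$-(\log f_\rho)'(x)=(\pi/2)\EXP\{H(L)\}$. The upper bound follows from
$H(L)\le H(0)$. Let $C'$ be another standard Cauchy. For $y\ge0$,
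$$
\PROB\{|L|\le y\}=\tanh\frac{\pi y}{2}\ge\tanh y\ge\frac{y}{\sqrt{1+y^2}}
=\sin(\arctan y)\ge\frac2\pi\arctan y=\PROB\{|C'|\le y\}.
$$
Therefore $\EXP\{H(L)\}\ge\EXP\{H(C')\}=\PROB\{|\rho C|\le x\}$, which is the
lower bound.

For (iii), \eqref{rec} and the error formula for linear interpolation give
$$
\log u_\rho(x)=F(\rho+2,x)-\left(1-\frac\rho2\right)F(2,x)-\frac\rho2F(4,x)
=-\pi\int_2^4K(r)k_r(x)\,dr,
$$
where the kernel $K\ge0$ does not depend on $x$. Convolutions of symmetric
unimodal densities are symmetric and unimodal (Wintner's theorem; see
Dharmadhikari and Joag-Dev, 1988). So each $k_r$ decreases on $[0,\infty)$, and
(iii) follows. $\square$

\section{Rejection from the Laplace distribution}

Set $\alpha=2a-1>0$. The random variable $\arsinh(P_{a,s})$ has density
$\gamma e^{\phi(t)}$, where
$$
\phi(t)=s\arctan(\sinh t)-\alpha\log\cosh t .
$$
Its mode is $t_0=\arsinh(s/\alpha)$. On this scale, one envelope serves for all
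parameters. Define
\begin{equation}\label{const}
\kappa=\min(1,\alpha^{-1/2}),\qquad \tau=\alpha\kappa,\qquad
M=\alpha(\kappa^2+\kappa^3)/2 .
\end{equation}

\begin{lemma}\label{laplace}
The function $\exp(\phi(t)-\phi(t_0)+\tau|t-t_0|-M)$ is at most one, and it is
unimodal on each side of $t_0$. The area under the resulting envelope satisfies
$$
c\isdef\frac{2\gamma e^{\phi(t_0)+M}}{\tau}\le2 .
$$
\end{lemma}

\pf
Write $u=|t-t_0|$. Since $\cosh y\ge e^{-|y-t|}\cosh t$,
$$
|\phi'(t)|=\frac{\alpha}{\cosh t}\left|\int_{t_0}^t\cosh y\,dy\right|
\ge\alpha(1-e^{-u}).
$$
Integrating, and then maximizing over $u$, we obtain
$$
\phi(t)-\phi(t_0)+\tau u\le\alpha(\kappa u-u+1-e^{-u})
\le\alpha\big(\kappa+(1-\kappa)\log(1-\kappa)\big)
=\alpha\sum_{j\ge2}\frac{\kappa^j}{j(j-1)}\le M .
$$
The derivative $\phi'(t)\pm\tau$ has the sign of
$s-\alpha\sinh t\pm\tau\cosh t$, which decreases in $t$ because $\tau\le\alpha$.
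This gives the unimodality.

To bound $c$, assume by symmetry that $s\ge0$. The derivative of
$\log\gamma+\phi(t_0)$ with respect to $s$ is
$(\log f_{\alpha+1})'(s)+\arctan(s/\alpha)$, which is nonnegative by Lemma
\ref{ghs}(ii). Stirling's formula gives
$f_{\alpha+1}(s)\sim s^\alpha e^{-\pi s/2}/\Gamma(\alpha+1)$ as $s\to\infty$.
Passing to the limit,
$$
\gamma e^{\phi(t_0)}\le\alpha^\alpha e^{-\alpha}/\Gamma(\alpha).
$$
If $\alpha\le1$, then $M=\tau=\alpha$ and $c\le2\alpha^{\alpha-1}/\Gamma(\alpha)$.
This is at most $2$, since log-convexity of $\Gamma$ implies
$1\le\Gamma(\alpha)^\alpha\Gamma(\alpha+1)^{1-\alpha}=\alpha^{1-\alpha}\Gamma(\alpha)$.

If $\alpha\ge1$, then $M=(1+\kappa)/2$ and $\tau=\sqrt\alpha$. Binet's formula
states that
$$
\Gamma(\alpha)=\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha+J(\alpha)},\qquad
J(\alpha)=2\int_0^\infty\frac{\arctan(y/\alpha)}{e^{2\pi y}-1}\,dy .
$$
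So $\alpha J(\alpha)$ is increasing, and $J(1)=1-\log\sqrt{2\pi}<1/4$. Thus,
$$
\log(c/2)\le M-1+J(1)-J(\alpha)\le-\frac{1-\kappa}{2}+J(1)(1-\kappa^2)\le0 .
\quad\square
$$

\begin{algorithm}[H]
\caption{Pearson IV generator, all $a>1/2$, $s\in\RR$}\label{algP}
\begin{algorithmic}[1]
\State $\alpha\gets2a-1$, $t_0\gets\arsinh(s/\alpha)$; compute $\tau$ and $M$ from \eqref{const}
\Repeat
\State generate independent standard exponentials $E,E'$ and a random sign $S$
\State $T\gets t_0+SE/\tau$
\Until{$E+E'\ge M+\phi(t_0)-\phi(T)$}
\State \textbf{return} $\sinh T$
\end{algorithmic}
\end{algorithm}

The expected number of iterations is $c$, which proves Theorem \ref{main}(i). As
$a\to\infty$, the bound on $c$ in the proof tends to $\sqrt{2e/\pi}=1.31\ldots$.

\section{Removing the loop}

For $r:\RR\to[0,\infty)$, let $\|r\|$ be half the total variation of $r$ on
$[-\infty,\infty]$, with the convention $r(\pm\infty)=0$. This quantity is
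subadditive, equals $\sup r$ when $r$ is unimodal, and satisfies
\begin{equation}\label{prod}
\|r\tilde r\|\le\|r\|\sup\tilde r+\|\tilde r\|\sup r .
\end{equation}

A \emph{cover} of a density $f$ consists of a bounded number of pieces
$(p_i,\omega_i,c_i)$. Each $p_i$ is an elementary density with an elementary
quantile function $q_i$. The $\omega_i\ge0$ are elementary functions that sum to
one, and the $c_i$ are constants with
$$
\omega_if\le c_ip_i .
$$
Put $r_i=\omega_if/p_i$, with $r_i=0$ where $p_i=0$. We call $\sum_ic_i$ the
\emph{cost} of the cover and $\sum_i\|r_i\|$ its \emph{roughness}. The cost is
the expected number of iterations when we reject from the envelope $\sum_ic_ip_i$.

For example, let $p_1$ be the density of $\sinh(t_0+SE/\tau)$. Lemma
\ref{laplace} shows that $(p_1,1,2)$ is a cover of the Pearson IV density, with
roughness at most $4$.

The roughness controls sums over a shifted grid, by a form of Koksma's
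inequality. For an integer $N\ge1$ and $u\in(0,1)$, set
$$
x_{ij}(u)=q_i\left(\frac{j+u}{N}\right),\quad 0\le j<N,\qquad
Z_N(u)=\frac1N\sum_{i,j}r_i(x_{ij}(u)).
$$

\begin{lemma}\label{grid}
If the roughness is at most $V$, then $\int_0^1Z_N=1$ and $|Z_N(u)-1|\le V/N$
for all $u\in(0,1)$.
\end{lemma}

\pf
The integral is $\sum_i\int r_ip_i=\int f=1$. Fix $i$ and $u<u'$. The intervals
$[x_{ij}(u),x_{ij}(u')]$, $0\le j<N$, are disjoint. The increments of $r_i$ over
these intervals and over the complementary intervals add up to zero. So the sum
of the former is at most $\|r_i\|$ in absolute value. Thus
$|Z_N(u)-Z_N(u')|\le V/N$ for all $u,u'$. Now integrate over $u'$. $\square$
\medskip

An \emph{estimate} of $f$ is an elementary function $\hat f(x,\xi)$, with
$\xi\in(0,1)^d$, such that $\int\hat f(x,\xi)\,d\xi=f(x)$ for all $x$. Given a
cover and an estimate, define
$$
W_{ij}(u,\xi)=\frac{\omega_i(x_{ij}(u))\,\hat f(x_{ij}(u),\xi)}{N\,p_i(x_{ij}(u))},
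\qquad W=\sum_{i,j}W_{ij}.
$$
If the estimate is accurate, then $W$ is a nearly flat density on the unit cube,
and one acceptance-complement step samples it exactly (compare Devroye, 1986,
Section II.5). It then remains to pick a grid point. Keeping $\xi$ as an extra
coordinate is a device familiar from pseudo-marginal methods (Andrieu and
Roberts, 2009).

\begin{algorithm}[H]
\caption{Loopless generator from a cover and an estimate}\label{algF}
\begin{algorithmic}[1]
\State generate $(U,\xi)$ uniformly on $(0,1)^{d+1}$
\State with probability $3/2-W(U,\xi)$, replace $(U,\xi)$ by a fresh uniform point
\State choose $(i,j)$ with probability $W_{ij}(U,\xi)/W(U,\xi)$
\State \textbf{return} $X\gets x_{ij}(U)$ \Comment{$X$ has density $f$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{fold}
Suppose that, for all parameter values, the roughness is at most a fixed integer
$V$ and $\frac34f\le\hat f\le\frac98f$. Then Algorithm \ref{algF} with $N=3V$ is
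an extended one-liner for $f$. It uses at most $2d+4$ uniforms.
\end{lemma}

\pf
By Lemma \ref{grid}, $2/3\le Z_N\le4/3$, and so $1/2\le W\le3/2$. For bounded
measurable $h$, integrating first over $\xi$ gives
\begin{equation}\label{unb}
\iint\sum_{i,j}W_{ij}(u,\xi)\,h(x_{ij}(u))\,d\xi\,du
=\sum_i\int_0^1(r_ih)(q_i(y))\,dy=\int fh .
\end{equation}
In particular, $\iint W=1$, so the replacement in line 2 occurs with probability
$1/2$. After that line, $(U,\xi)$ has density $(W-1/2)+1/2=W$. Hence
$\EXP\{h(X)\}$ is the left-hand side of \eqref{unb}. The number of grid points is
bounded, and the random decisions in lines 2 and 3 take one uniform each.
$\square$

\section{Estimating the normalization constant}

We need estimates of $f_\rho$ and of $1/f_\rho$ whose relative error is small for
every $\xi$ and all parameter values.

\begin{lemma}\label{est}
There are elementary functions $\hat f_\rho(x,\xi)$ and $\hat g_\rho(x,\xi)$ of
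$\rho>0$, $x\in\RR$ and $\xi\in(0,1)$, whose integrals over $\xi$ are $f_\rho(x)$
and $1/f_\rho(x)$, such that
$$
\frac{29}{30}\le\frac{\hat f_\rho(x,\xi)}{f_\rho(x)}\le\frac{30}{29},\qquad
\frac{19}{20}\le\hat g_\rho(x,\xi)f_\rho(x)\le\frac{21}{20}.
$$
\end{lemma}

\pf
Take the cover of the Pearson IV density with $a=1+\rho/2$ and $s=x$. The
function $Z_{80}/\gamma$ is elementary, because $\gamma$ cancels. By
\eqref{cosint} and Lemma \ref{grid},
$$
\hat g_\rho(x,\xi)=\frac{\rho^2+x^2}{\rho}\cdot\frac{Z_{80}(\xi)}{\gamma}
$$
has the required properties.

We turn to $\hat f_\rho$. By $32$ applications of \eqref{rec}, the ratio
$f_\rho/f_{\rho+64}$ is elementary. So we may assume that $\rho\ge64$. Put
$\nu=\rho-3/2$, $\lambda=x/\rho$ and $\theta=\arctan\lambda$. The characteristic
function of $m_{\rho,\theta}$ is $(\cosh t-i\lambda\sinh t)^{-\rho}$. Fourier
inversion at the mean $x$ gives
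$$
m_{\rho,\theta}(x)=\frac1\pi\int_0^\infty
\left(1+\frac{\sinh^2t}{\cos^2\theta}\right)^{-\rho/2}\cos(\rho\zeta)\,dt,
\qquad \zeta=\lambda t-\arctan(\lambda\tanh t).
$$
Substitute $\sinh t=\cos\theta\,\sqrt{e^w-1}$, and regard $t$ and $\zeta$ as
functions of $w$. Then
$$
m_{\rho,\theta}(x)=\frac{\cos\theta}{2\pi}\int_0^\infty
\frac{e^{-\nu w/2}}{\sqrt w}\,(1-\Delta(w))\,dw,\qquad
\Delta(w)=1-\sqrt{\frac{w/2}{\sinh(w/2)}}\;\frac{\cos(\rho\zeta)}{\cosh t}\ge0 .
$$
Integrate the term without $\Delta$ exactly, and put $w=6z/\nu$ in the other
term. This shows that
$$
\hat f_\rho(x,\xi)\isdef\frac{(\cos\theta)^{1-\rho}e^{-\theta x}}{\sqrt{2\pi\nu}}
\big(1-\delta(-\log\xi)\big),\qquad
\delta(z)\isdef\sqrt{\frac3{\pi z}}\;e^{-2z}\,\Delta\left(\frac{6z}\nu\right),
$$
integrates to $f_\rho(x)$. It suffices to prove that $\delta\le1/30$.

Differentiation gives $d\zeta/dw=\sin\theta\,\sqrt{e^w-1}/(2\cosh t)$. As
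$e^w-1\le we^w$, we have $|\zeta|\le|\sin\theta|\,w^{3/2}e^{w/2}/3$. We also use
$\sinh y\le ye^{y^2/6}$ for $y\ge 0$, $1-1/\cosh t\le(\sinh^2t)/2$ and
$1-\cos y\le y^2/2$. Adding the deficits of the three factors in $\Delta$ yields
$$
\Delta(w)\le\frac{w^2}{48}+\cos^2\theta\,\frac{we^w}{2}
+\sin^2\theta\,\frac{\rho^2w^3e^w}{18}.
$$
Since $\nu\ge62.5$, we have $6/\nu<0.1$ and $\rho^2/\nu^2<1.05$. Therefore,
$$
\delta(z)\le\frac{e^{-1.9z}}{\nu}
\left(\frac{3z^{3/2}}{4\nu}+\max\left(3z^{1/2},\,12.6\,z^{5/2}\right)\right).
$$
The maximum of $z^ke^{-1.9z}$ is $(k/(1.9e))^k$. For $k=1/2,3/2,5/2$, this is
less than $0.32$, $0.16$, $0.164$, respectively. Hence
$\delta(z)\le(0.002+2.067)/62.5<1/30$. $\square$
\medskip

This settles Theorem \ref{main}(iii) for the Pearson IV distribution. Replace
$\gamma$ in \eqref{p4} by $(2a-1)\hat f_{2a}(s,\xi)$, and apply Lemma \ref{fold}
with $V=4$ and $d=1$. The grid has $12$ points.

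\section{The Meixner-Morris distribution}

Every log-concave density $f$ with mean $\mu$ and variance $\sigma^2$ satisfies
\begin{equation}\label{lc}
f(x)\le4\ell(x),\qquad
\ell(x)\isdef\frac1{4\sigma}\min\left(1,e^{1-|x-\mu|/\sigma}\right).
\end{equation}
For $f\le1/\sigma$, see Bobkov and Ledoux (2019, Proposition B.2). The
exponential bound is due to Feng, Guntuboyina, Kim and Samworth (2021,
supplement, Section S1.2). The function $\ell$ is a density with an elementary
quantile function, and $f/\ell$ is log-concave on each of three intervals. So
$(\ell,1,4)$ is a cover of roughness at most $12$ whenever $\mu$ and $\sigma$ are
elementary. By Lemma \ref{ghs}(i), this applies to $m_{\rho,\theta}$ for
$\rho\ge1$, and to $f_{a,b,s}$ for $a,b\ge1$.

When $\rho<1$, the density $m_{\rho,\theta}$ has a Cauchy-like peak and a
gamma-like tail. By reflection, assume that $\theta\ge0$, and set
$\beta=\pi/2-\theta$. We use the densities
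$$
C_\rho(x)=\frac{\rho}{\pi(\rho^2+x^2)},\quad x\in\RR,\qquad
G_{\rho,\beta}(x)=\rho\beta e^{-\beta x}(1-e^{-\beta x})^{\rho-1},\quad x>0 .
$$
Their quantile functions are $\rho\tan(\pi(u-1/2))$ and
$-\log(1-u^{1/\rho})/\beta$. Kundu and Gupta (2007) used densities of the second
kind as envelopes for the gamma law.

\begin{lemma}\label{meix}
Let $0<\rho<1$, $0\le\theta<\pi/2$ and $\omega(x)=\min(1,e^{-\pi x})$. The pieces
$(C_\rho,\omega,\pi/2)$ and $(G_{\rho,\beta},1-\omega,1.36)$ form a cover of
$m_{\rho,\theta}$. Its cost is less than $8/e$, and its roughness is at most
three times its cost.
\end{lemma}

\pf
By \eqref{rec},
$r_1(x)=\pi(\rho+1)(\cos\theta)^\rho f_{\rho+2}(x)\,e^{\theta x}\omega(x)$. This
function is log-concave and is largest at zero. By \eqref{cosint},
$$
\|r_1\|=r_1(0)\le\pi\Big/\int_{-\pi/2}^{\pi/2}(\cos y)^\rho\,dy\le\frac\pi2 .
$$
Next, $f_2(x)=x/(2\sinh(\pi x/2))$, so $(1-e^{-\pi x})f_2(x)=xe^{-\pi x/2}$.
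Together with \eqref{rec}, this gives, for $x>0$,
$$
r_2(x)=\frac{((\sin\beta)/\beta)^\rho}{\Gamma(\rho+1)}
\left(\frac{1-e^{-\beta x}}{\beta x}\right)^{1-\rho}u_\rho(x)\,\chi(x),\qquad
\chi(x)=\frac{(1+4/x^2)^{\rho/2}}{1+\rho^2/x^2}.
$$
The first two factors that depend on $x$ are monotone and at most one, by Lemma
\ref{ghs}(iii). The derivative of $\log\chi$ with respect to $y=1/x^2$ has the
sign of $1-2\rho y$. So $\chi$ is unimodal, with maximum $e^{\Lambda(\rho/2)}$,
where
$$
\Lambda(h)=h\log(1+1/h)-\log(1+h).
$$
On $(0,1/2]$ we have $\Lambda''(h)=(h-1)/(h(1+h)^2)<0$, while
$\Lambda'(1/4)=\log5-8/5>0$. Thus
$$
\Lambda(h)\le\Lambda(1/4)+\Lambda'(1/4)/4=\log(4/\sqrt5)-2/5<\log1.2 .
$$
As $\Gamma(\rho+1)>0.885$, we get $r_2\le1.2/0.885<1.36$, and
$\|r_2\|\le3\times1.36$ by \eqref{prod}. Finally, $\pi/2+1.36<2.94<8/e$.
$\square$
\medskip

Every Meixner-Morris density thus has a cover of roughness at most $12$. Lemma
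\ref{fold}, with the estimate $(\cos\theta)^\rho e^{\theta x}\hat f_\rho(x,\xi)$,
proves Theorem \ref{main}(iii) for this family.

\section{The betaized Meixner-Morris distribution}

Since $f_{a,b,-s}(x)=f_{a,b,s}(-x)$, we assume that $s\ge0$. A standard way to
simulate a summand given the sum is to propose it from a tilted unconditional
law (see, e.g., Arratia and DeSalvo, 2016). We first bound the price of doing so
when $b\ge2$.

\begin{lemma}\label{tilt}
Let $a>0$, $b\ge2$, $s\ge0$ and $\tan\theta=s/(a+b)$. Then
$f_{a,b,s}/m_{a,\theta}$ is log-concave, and
$$
\frac{f_{a,b,s}(x)}{m_{a,\theta}(x)}\le\frac e2\cdot\frac{a+b}{b}.
$$
\end{lemma}

\pf
Put $\lambda=\tan\theta$ and $M_\rho=m_{\rho,\theta}(\rho\lambda)$. The ratio
equals $m_{b,\theta}(s-x)/M_{a+b}$, which is log-concave by Lemma \ref{ghs}(i).
By \eqref{cosint},
$$
\frac1{\rho M_\rho}=(1+\lambda^2)\int_{-\pi/2}^{\pi/2}
\left(\frac{e^{\lambda y}\cos y}{e^{\lambda\theta}\cos\theta}\right)^\rho dy .
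$$
The function $e^{\lambda y}\cos y$ is largest at $y=\theta$. So $\rho M_\rho$
increases with $\rho$, and $M_b/M_{a+b}\le(a+b)/b$.

It remains to show that $\sup m_{b,\theta}\le(e/2)M_b$. This is clear if
$\lambda=0$. If $\lambda>0$, then Lemma \ref{ghs}(ii) places the mode of
$m_{b,\theta}$ in $[(b-1)\lambda,b\lambda]$ and gives
\begin{align*}
\log\frac{\sup m_{b,\theta}}{M_b}
&\le\int_{(b-1)\lambda}^{b\lambda}\left(\arctan\frac{y}{b-1}-\arctan\lambda\right)dy
\le\int_{(b-1)\lambda}^{b\lambda}\left(\frac1\lambda-\frac{b-1}{y}\right)dy\\
&=1-(b-1)\log\frac b{b-1}\le1-\log2 .\quad\square
\end{align*}

When $a$ and $b$ are both small, $f_{a,b,s}$ can have sharp peaks near both $0$
and $s$. The recurrence \eqref{rec} separates them. Write
$$
n=a+b,\qquad A(x)=a^2+x^2,\qquad B(x)=b^2+(s-x)^2,\qquad
R(x)=\frac{n^2+s^2}{2(A(x)+B(x))},
$$
and $w_\rho=2\rho(\rho+1)/(n(n+1))$. The function $R$ is unimodal. It is at most
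one, because $n^2\le2(a^2+b^2)$ and $s^2\le2(x^2+(s-x)^2)$. Applying \eqref{rec}
to the numerator and the denominator of $f_{a,b,s}$, we find
\begin{equation}\label{split}
\begin{aligned}
\frac{B(x)}{A(x)+B(x)}\,f_{a,b,s}(x)&=w_b\,R(x)\,f_{a,b+2,s}(x),\\
\frac{A(x)}{A(x)+B(x)}\,f_{a,b,s}(x)&=w_a\,R(x)\,f_{b,a+2,s}(s-x).
\end{aligned}
\end{equation}
Both densities on the right have a second parameter above $2$.

Let $\ell_{a,b,s}$ be the density $\ell$ of \eqref{lc}, with $\mu$ and $\sigma$
from \eqref{bmm}. Set $\beta=\pi/2-\arctan(s/(n+2))$, and define
$$
H_{a,b}=
\begin{cases}
4w_b\,\ell_{a,b+2,s}&\text{if }a\ge1,\\[4pt]
w_b\,\dfrac{e(n+2)}{2(b+2)}\left(\dfrac\pi2\,C_a+1.36\,G_{a,\beta}\right)&\text{if }a<1 .
\end{cases}
$$

\begin{lemma}\label{cover}
For all $a,b>0$ and $s\ge0$, the density $f_{a,b,s}$ has a cover with envelope
$H_{a,b}(x)+H_{b,a}(s-x)$. It has at most four pieces, cost at most $8$ and
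roughness at most $40$.
\end{lemma}

\pf
By \eqref{prod}, if $r\le c$ and $\|r\|\le kc$, then multiplying $r$ by a
unimodal function with values in $[0,K]$ gives a function $\tilde r\le Kc$ with
$\|\tilde r\|\le(k+1)Kc$.

Consider the first line of \eqref{split}. If $a\ge1$, start from the cover
\eqref{lc} of $f_{a,b+2,s}$, for which $k=3$, and multiply its function $r_1$ by
$w_bR$. The cost becomes $4w_b\le8b/n$, and $k$ becomes $4$.

If $a<1$, start from the cover of $m_{a,\pi/2-\beta}$ in Lemma \ref{meix}, again
with $k=3$. Multiply its functions $r_i$ by the ratio in Lemma \ref{tilt}, with
$b+2$ in place of $b$, and then by $w_bR$. Now $k=5$, and the cost is at most
$$
w_b\cdot\frac{e(n+2)}{2(b+2)}\cdot\frac8e
=\frac{8b}{n}\cdot\frac{(b+1)(n+2)}{(b+2)(n+1)}\le\frac{8b}{n}.
$$

In both cases, the new $r_i$ are exactly the functions $\omega_if_{a,b,s}/p_i$
obtained after multiplying the old $\omega_i$ by the elementary function
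$B/(A+B)$. The second line of \eqref{split} is treated in the same way, followed
by the reflection $x\mapsto s-x$, at cost at most $8a/n$. The new $\omega_i$ from
the two lines sum to one. The total cost is at most $8$, and the roughness is at
most five times the cost. $\square$

\begin{algorithm}[H]
\caption{Betaized Meixner-Morris generator, all $a,b>0$, $s\in\RR$}\label{algB}
\begin{algorithmic}[1]
\State $S\gets1$ if $s\ge0$, and $S\gets-1$ otherwise; then $s\gets|s|$
\If{$\min(a,b)\ge1$}
\State $H(x)\isdef4\ell_{a,b,s}(x)$
\Else
\State $H(x)\isdef H_{a,b}(x)+H_{b,a}(s-x)$
\EndIf
\State write $H=\sum_ic_ip_i$ \Comment{at most four terms}
\Repeat
\State choose $i$ with probability proportional to $c_i$
\State generate independent uniforms $U,U'$ and set $X\gets q_i(U)$
\Until{$U'H(X)\le f_{a,b,s}(X)$}
\State \textbf{return} $SX$
\end{algorithmic}
\end{algorithm}

The expected number of iterations is $\int H$. So \eqref{lc} and Lemma
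\ref{cover} prove Theorem \ref{main}(ii).

For the one-liner, take the estimate
$$
\hat f(x,\xi)=\hat f_a(x,\xi_1)\,\hat f_b(s-x,\xi_2)\,\hat g_{a+b}(s,\xi_3),
\qquad \xi\in(0,1)^3 .
$$
By Lemma \ref{est}, its integral over $\xi$ is $f_{a,b,s}(x)$, and
$$
\frac34<\left(\frac{29}{30}\right)^2\frac{19}{20}
\le\frac{\hat f(x,\xi)}{f_{a,b,s}(x)}
\le\left(\frac{30}{29}\right)^2\frac{21}{20}<\frac98 .
$$
Lemma \ref{fold} applies with $V=40$ and $d=3$. This completes the proof of
Theorem \ref{main}.

\begin{remark}
\textsc{rejection without the gamma function.}
In the acceptance test of Algorithm \ref{algB}, one may replace $f_{a,b,s}(X)$ by
$\frac89\hat f(X,\xi)$, with a fresh uniform $\xi$ in each iteration. This
quantity is at most $H(X)$ and has conditional mean $\frac89f_{a,b,s}(X)$. The
output stays exact, and the expected number of iterations is at most $9$.
$\square$
\end{remark}

\begin{remark}
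\textsc{combining the methods.}
The grid for $f_{a,b,s}$ has up to $480$ points, so rejection does less work on
average. One can run at most $k$ rejection steps and call Algorithm \ref{algF}
only if all of them fail. The output is exact and the worst-case time is bounded.
With Algorithm \ref{algB}, the grid is needed with probability at most $(7/8)^k$.
$\square$
\end{remark}

\section{Conclusion}

All three families in the statistical model can be simulated exactly, for all
parameter values, with a bounded number of elementary operations. In particular,
for arbitrary $n_i>0$, one can generate $Y_1,\ldots,Y_k$ given their sum by
drawing one coordinate at a time from \eqref{bmm}. This yields a Meixner bridge
on any grid of $k$ steps in deterministic time $O(k)$, from at most $10(k-1)$
uniforms. The grid sizes were chosen to keep the proofs short and have not been
optimized.

\end{document}
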